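# OBLIQUE SUCCESSIVE PROJECTIONS ON THE GRAPH OF A MAXIMAL MONOTONE OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a maximal monotone operator on a finite dimensional space and $A$ a subspace. We look for a point of $\mathrm{Gr}(T)\cap(A\times A^\perp)$ by using nearest points on the nonconvex graph in place of resolvents. Successive orthogonal projections may stall. We make the return to $A\times A^\perp$ oblique, with a slope $\theta$, and prove that the iteration converges from every starting point, on every problem with a unique solution, if and only if $0<\theta\le1$. For $0<\theta<1$ it globally minimizes the distance between the two sets, whether or not they meet. If $T$ is $\rho$-strongly monotone and $L$-Lipschitz, the well-scaled method needs $O(L/\rho)$ iterations per digit, against the order $(L/\rho)^2$ for orthogonal projections in the worst case. A variant with one auxiliary vector converges on every solvable problem. Run on a noiseless sample of the graph that is $h$-dense in a large enough ball around a solution, it finds a data point within $O(h)$ of $A\times A^\perp$, with an absolute constant.

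**Key words.** successive projections, nonconvex feasibility, partial inverse, data-driven computing

**AMS subject classifications.** 47H05, 90C25, 90C26

## 1. Introduction.

Let $X$ be a Euclidean space, $A$ a subspace, $B=A^\perp$, and $T$ a maximal monotone operator on $X$. We write $x_A$ and $x_B$ for the orthogonal projections of $x$, and we study the problem

$$\text{(P)}\qquad\text{Find }(x,y)\in(A\times B)\cap\mathrm{Gr}(T).$$

It contains the optimality systems of convex programs and the equations of monotone networks. Affine constraints are included by translating the graph. Given a scaling factor $\lambda>0$, distances in $X\times X$ are measured with the norm $\|(x,y)\|_\lambda=(\|x\|^2+\lambda^2\|y\|^2)^{1/2}$. The most direct way to intersect the two sets is the following.

ALGORITHM 1 (successive projections). *Given $(x_k,y_k)\in A\times B$, choose a nearest point $(u_k,v_k)$ in $\mathrm{Gr}(T)$ and set $(x_{k+1},y_{k+1})=((u_k)_A,(v_k)_B)$.*

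Mahey, Oualibouch, and Pham Dinh Tao [13, §3] set this method aside because the graph need not be convex. They replace the nearest point by the proximal decomposition, that is, the point of the graph with $u+\lambda v=x_k+\lambda y_k$. This gives their algorithm SPDG, a scaled form of Spingarn's method [17].

Algorithm 1 has since become the basic solver of data-driven mechanics, introduced by Kirchdoerfer and Ortiz [9]. There $A\times B$ expresses compatibility and equilibrium, and the graph of the material law is known only through data. Nearest points are then available, but resolvents are not. The convergence theorems of [9] and [3] describe the minimizers of the distance from the data to $A\times B$. The iteration itself may stop at a point that is not a minimizer, and Kanno [8] computes true minimizers by mixed-integer programming. Algorithm 1 has also been proposed for explicitly given laws [4].

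For nonconvex sets, the general theorems on convergence to the intersection are local [11], [7]. The global results closest to our setting concern absolute value equations and complementarity problems under conditions on the matrix [1], [2], and the Douglas–Rachford method for a hyperplane and the graph of a real function [6]. We know of none for an arbitrary maximal monotone graph.

We show that a linear change in the second step gives global convergence. The nearest point is kept, and the return to $A\times B$ becomes

$$x_{k+1}=(u_k-\theta\lambda v_k)_A,\qquad y_{k+1}=(v_k-\theta\lambda^{-1}u_k)_B. \tag{1}$$

The value $\theta=0$ gives Algorithm 1. For $\theta=1$, (1) selects the point of $A\times B$ with $x-\lambda y=u_k-\lambda v_k$. That return step is familiar from the Peaceman–Rachford method [12] and the LATIN method [10], where it follows a resolvent step.

After some preparation in §2, we prove in §3 that $0<\theta\le1$ is the exact range of global convergence for problems with a unique solution. We also prove that, for $0<\theta<1$, the iteration globally minimizes the distance between the two sets. No smoothness, transversality, or rule for choosing among nearest points is needed. In §4 we compare the speeds of the orthogonal and oblique methods when $T$ is strongly monotone and Lipschitz. In §5 we treat sampled graphs. The Appendix contains the counterexample for $\theta>1$.

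## 2. Nearest points on the graph of a maximal monotone operator.

We use Spingarn's change of variables [17],

$$(u,v)\longmapsto(a,b)=(u_A+\lambda v_B,\ u_B+\lambda v_A). \tag{2}$$

It is a linear bijection, and

$$\|a\|^2+\|b\|^2=\|(u,v)\|_\lambda^2,\qquad\langle a,b\rangle=\lambda\langle u,v\rangle,\qquad a+b=u+\lambda v.$$

Hence it maps $\mathrm{Gr}(T)$ isometrically onto the graph of a maximal monotone operator $M$, the partial inverse of $\lambda T$. It maps $(x,y)\in A\times B$ to $(x+\lambda y,0)$, so the solutions of (P) correspond to the points of $S=M^{-1}(0)$. The number $\|b\|$ is the distance from $(u,v)$ to $A\times B$, and we call it the *gap* of $(u,v)$.

We need the following standard facts about a maximal monotone operator $M$ on a Euclidean space (see [15, Chap. 12]).

* **(F1)** $\mathrm{Gr}(M)$ is closed. For $s\in X$ and $c>0$, exactly one $(a,b)\in\mathrm{Gr}(M)$ satisfies $a+cb=s$, and the map $s\mapsto a-cb$ is nonexpansive.
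* **(F2)** The set $S$ and the closure of the range of $M$ are closed and convex. If $M$ is strongly monotone, it is onto.
* **(F3)** If $S$ is nonempty and bounded, there are $c,r>0$ such that every $b$ with $\|b\|\le c$ belongs to $Ma$ for some $a$ with $\|a\|\le r$.

In particular, nearest points on the graph exist. We denote by $d(z)$ the distance from $(z,0)$ to $\mathrm{Gr}(M)$. The first lemma is also classical.

LEMMA 2.1. *If $(a,b),(a',b')\in\mathrm{Gr}(M)$ and $\langle a-a',b-b'\rangle=0$, then the segment joining these points lies in $\mathrm{Gr}(M)$.*

*Proof.* Call the points $g$ and $g'$, and put $Q(a,b)=\langle a,b\rangle$. For $t\in[0,1]$ and $g''\in\mathrm{Gr}(M)$,

$$Q((1-t)g+tg'-g'')=(1-t)Q(g-g'')+tQ(g'-g'')-t(1-t)Q(g-g')\ge0.$$

The conclusion follows from maximality. ∎

The next lemma is the basis of the analysis. It bounds the distance to the graph by means of a proximal decomposition that the algorithm never has to compute.

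LEMMA 2.2. *Let $(a,b)\in\mathrm{Gr}(M)$, $0<\theta\le1$, and $z=a-\theta b$. There is $e\in X$ such that*

$$(z+e,\ b-e)\in\mathrm{Gr}(M),\qquad\|e\|^2\le\theta\langle b,e\rangle, \tag{3}$$

*and*

$$d(z)^2\le\|b\|^2-2\big(\langle b,e\rangle-\|e\|^2\big)\le\|b\|^2-\frac{2(1-\theta)}{\theta}\|e\|^2. \tag{4}$$

*Proof.* By (F1), some point of the graph has components with sum $z+b$. Write it as $(z+e,b-e)$. Monotonicity with respect to $(a,b)$ gives $\langle\theta b-e,e\rangle\ge0$, which proves (3). Expanding $d(z)^2\le\|e\|^2+\|b-e\|^2$ and using (3) gives (4). ∎

Thus the oblique return does not increase the distance to the graph. Moreover, if $\theta<1$ and the distance hardly decreases, then $e$ is small, and the explicit step from $a$ to $a-\theta b$ is almost a proximal step.

## 3. The oblique projection algorithm.

ALGORITHM 2 (oblique successive projections). *Let $(x_0,y_0)\in A\times B$. At iteration $k$, choose any point $(u_k,v_k)$ of $\mathrm{Gr}(T)$ nearest to $(x_k,y_k)$, and define $(x_{k+1},y_{k+1})$ by* (1).

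When $T$ is a product of operators, the search for a nearest point splits into independent searches, one for each factor.

In the variables (2), with $z_k=x_k+\lambda y_k$, the iteration reads

$$(a_k,b_k)\in\mathrm{Gr}(M)\ \text{ is nearest to }(z_k,0),\qquad z_{k+1}=a_k-\theta b_k.$$

Put $\beta_k=\|b_k\|$ and $\alpha_k=\|z_k-a_k\|$, so that $d(z_k)^2=\alpha_k^2+\beta_k^2$. For $0<\theta\le1$, let $e_k$ be the vector that Lemma 2.2 associates with $(a_k,b_k)$. Then

$$\alpha_{k+1}^2+\frac{2(1-\theta)}{\theta}\|e_k\|^2\le\beta_k^2-\beta_{k+1}^2. \tag{5}$$

So the gaps $\beta_k$ are nonincreasing, $\alpha_k\to0$, and $\beta_k$ and $d(z_k)$ have the same limit $\beta$. It remains to identify this limit.

THEOREM 3.1. *Let $\lambda>0$.*

(i) *Suppose that $0<\theta\le1$ and that the solution set of* (P) *is nonempty and bounded. Then, in every run of Algorithm 2, the distances from $(x_k,y_k)$ and $(u_k,v_k)$ to that set tend to zero. In particular, both sequences converge to the solution when it is unique.*

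(ii) *If $\theta\le0$ or $\theta>1$, there are a problem with $\dim X\le2$ and a unique solution, and a starting point, for which all the nearest points encountered are unique and $\beta_k=1$ for every $k$.*

*Proof.* (i) Translating the variable $a$, we may assume that $0\in S$.

We first show that the iterates are bounded. Take $c,r$ from (F3). If $a_k\ne0$, compare $(a_k,b_k)$ with a point $(a',ca_k/\|a_k\|)$ of the graph such that $\|a'\|\le r$. Monotonicity gives

$$\langle a_k,b_k\rangle\ge c\|a_k\|-r(\beta_0+c).$$

Hence there is $C_0>0$ such that, for all $k$,

$$\|z_{k+1}\|^2\le\|a_k\|^2-2\theta c\|a_k\|+C_0.$$

When $\|a_k\|\ge C_0/(\theta c)$, this yields $\|z_{k+1}\|\le\|a_k\|-\theta c/2$. If also $k$ is so large that $\alpha_{k+1}\le\theta c/2$, we get $\|a_{k+1}\|\le\|a_k\|$. In all cases $\|a_{k+1}-a_k\|\le2\beta_0$. Therefore $\{a_k\}$ and $\{z_k\}$ are bounded.

Let $z$ be a cluster point of $\{z_k\}$ of least norm. Along a subsequence, $z_k\to z$ and $b_k\to b$. Then $(z,b)\in\mathrm{Gr}(M)$, the point $z'=z-\theta b$ is also a cluster point, and

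$$\|b\|=d(z)=d(z')=\beta.$$

Apply Lemma 2.2 to $(z,b)$. Since $d(z')=\|b\|$, we obtain

$$\langle b,e\rangle\le\|e\|^2\le\theta\langle b,e\rangle\le\langle b,e\rangle.$$

Thus $\langle\theta b-e,e\rangle=0$. By Lemma 2.1, the points $(z+t(e-\theta b),\,b-te)$ lie in the graph for $0\le t\le1$. Their squared distance to $(z,0)$ is $\beta^2-2t\|e\|^2+O(t^2)$, and it cannot be less than $d(z)^2=\beta^2$. Hence $e=0$, which means that $(z',b)\in\mathrm{Gr}(M)$.

Monotonicity with respect to $(0,0)$ now gives $\langle z',b\rangle\ge0$, so

$$\|z\|^2=\|z'+\theta b\|^2\ge\|z'\|^2+\theta^2\beta^2.$$

The choice of $z$ forces $\beta=0$. Since the graph is closed, every cluster point of $\{z_k\}$ lies in $S$, and (i) follows.

(ii) Let $\theta\le0$. Take $X=A=\mathbb R$ and $\lambda T=M$, where $Ma=\max(-1,\min(a,1))$. If $z\ge2$, the only point of the graph nearest to $(z,0)$ is $(z,1)$. Starting from $z_0=2$, we get $z_k=2-k\theta$ and $\beta_k=1$. The case $\theta>1$ is proved in the Appendix. ∎

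For $\theta<1$, we can replace compactness by a comparison with an exact proximal sequence. This removes every assumption on the solution set.

THEOREM 3.2. *Let $0<\theta<1$. For every maximal monotone $T$, every subspace $A$, and every run of Algorithm 2,*

$$\beta_k\ \downarrow\ \operatorname{dist}\big(\mathrm{Gr}(T),\,A\times B\big),$$

*and $b_k$ converges to the element of least norm in the closure of the range of $M$. More precisely, put $K=\sqrt{(1+\theta)/(1-\theta)}$. For all $(a^*,b^*)\in\mathrm{Gr}(M)$ and $n>m\ge0$,*

$$\theta\big(\beta_n-\|b^*\|\big)\le\frac{\|a_m-a^*\|}{\sqrt{n-m}}+K\sqrt{\beta_m^2-\beta_n^2}. \tag{6}$$

*Proof.* Using (F1), define points $(a'_k,b'_k)\in\mathrm{Gr}(M)$ for $k\ge m$ by

$$(a'_m,b'_m)=(a^*,b^*),\qquad a'_{k+1}+\theta b'_{k+1}=a'_k.$$

Monotonicity gives $\langle b'_{k+1},b'_k-b'_{k+1}\rangle\ge0$, so $\|b'_k\|\le\|b^*\|$ for all $k\ge m$. Put $R_k=\|a_k-a'_k\|$.

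The point $(\tilde a,\tilde b)=(z_{k+1}+e_k,\,b_k-e_k)$ lies in the graph, and $\tilde a+\theta\tilde b=a_k+(1-\theta)e_k$. Its monotonicity with respect to $(a'_{k+1},b'_{k+1})$ gives

$$\big(\|\tilde a-a'_{k+1}\|^2+\theta^2\|\tilde b-b'_{k+1}\|^2\big)^{1/2}\le\|\tilde a+\theta\tilde b-a'_k\|\le R_k+(1-\theta)\|e_k\|.$$

Now $\|a_{k+1}-\tilde a\|\le\alpha_{k+1}+\|e_k\|$ and $\|b_k-\tilde b\|=\|e_k\|$. The triangle inequality, followed by the Cauchy–Schwarz inequality and (5), yields

$$\big(R_{k+1}^2+\theta^2\|b_k-b'_{k+1}\|^2\big)^{1/2}\le R_k+2\|e_k\|+\alpha_{k+1}\le R_k+K\sqrt{\beta_k^2-\beta_{k+1}^2}.$$

By induction on $n$, using the triangle inequality in $\mathbb R^2$,

$$\Big(R_n^2+\theta^2\sum_{k=m}^{n-1}\|b_k-b'_{k+1}\|^2\Big)^{1/2}\le R_m+K\sum_{k=m}^{n-1}\sqrt{\beta_k^2-\beta_{k+1}^2}.$$

The last sum is at most $\sqrt{(n-m)(\beta_m^2-\beta_n^2)}$, and each $\|b_k-b'_{k+1}\|$ is at least $\beta_n-\|b^*\|$. This proves (6).

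Letting $n\to\infty$ and then $m\to\infty$ in (6), we find $\beta\le\|b^*\|$ for every $b^*$ in the range of $M$. So $\{b_k\}$ is a minimizing sequence for the norm on the closure of that range. This set is convex by (F2), and the sequence therefore converges to its element of least norm. ∎

COROLLARY 3.3. *Let $0<\theta<1$ and suppose that* (P) *has a solution.*

(i) *If the solution set is bounded, then $\beta_k=o(k^{-1/2})$.*

(ii) *If $\mathrm{Gr}(T)$ is a finite union of convex polyhedra, as in linear and convex quadratic programming, then $(x_k,y_k)$ converges R-linearly to a solution.*

*Proof.* Take $b^*=0$ in (6), with $a^*$ the point of $S$ nearest to $a_m$, and square. With $q=2K^2/(2K^2+\theta^2)<1$, we obtain

$$\beta_n^2\le q\beta_m^2+\frac{\operatorname{dist}(a_m,S)^2}{n-m}. \tag{7}$$

(i) Fix $s\in(q,1)$ and take $m=\lceil sn\rceil$, which is less than $n$ for large $n$. By (7) and Theorem 3.1,

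$$n\beta_n^2\le(q/s)\,m\beta_m^2+o(1).$$

It follows by induction that $n\beta_n^2$ is bounded. Its upper limit must then be zero.

(ii) By Robinson's theorem on polyhedral multifunctions [14], there is $C$ such that $\operatorname{dist}(a,S)\le C\|b\|$ whenever $b\in Ma$ and $\|b\|$ is small enough. Theorem 3.2 shows that $\beta_m\to0$. Fix an integer $j>C^2/(1-q)$. For large $m$, (7) gives $\beta_{m+j}^2\le(q+C^2/j)\beta_m^2$, so the gaps decrease geometrically. So do the steps, since $\|z_{k+1}-z_k\|\le\alpha_k+\beta_k\le2\beta_{k-1}$. The limit lies in $S$ because the graph is closed. ∎

## 4. Speed of convergence in the strongly monotone case.

Suppose now that $T$ is strongly monotone with modulus $\rho$ and Lipschitz with constant $L$. The difference of two points of the graph satisfies $\lambda\langle\Delta u,\Delta v\rangle\ge\lambda\rho\|\Delta u\|^2$ and $\|(\Delta u,\Delta v)\|_\lambda^2\le(1+\lambda^2L^2)\|\Delta u\|^2$. Hence

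$$\langle\Delta a,\Delta b\rangle\ge\mu\big(\|\Delta a\|^2+\|\Delta b\|^2\big),\qquad\mu=\frac{\lambda\rho}{1+\lambda^2L^2}\le\frac12. \tag{8}$$

This modulus of the partial inverse appears in [5]. By (8) and (F2), problem (P) has a unique solution, and $(u_k,v_k)$ is within $\beta_k/\mu$ of it.

THEOREM 4.1. *Under these assumptions, every run of Algorithm 2 with $0\le\theta\le1$ satisfies $\beta_{k+1}\le r_\theta\beta_k$, where*

$$r_\theta=\sqrt{1-\frac{2\theta\mu}{1+2\mu}}\quad(0<\theta\le1),\qquad r_0=\frac{1+\sqrt{1-4\mu^2}}{2}.$$

*For all $\lambda>0$ and $0<\rho\le L$, the ratio $r_0$ is attained by a linear operator in the plane.*

*Proof.* Let $0<\theta\le1$. In Lemma 2.2, put $p=\langle\theta b-e,e\rangle$. Then (8) gives

$$p\ge\mu\big(\|\theta b-e\|^2+\|e\|^2\big)=\mu\big(\theta^2\|b\|^2-2p\big),$$

so $p\ge\mu\theta^2\|b\|^2/(1+2\mu)$. Since $\langle b,e\rangle-\|e\|^2\ge p/\theta$, (4) yields

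$$d(a-\theta b)\le r_\theta\|b\|\qquad\text{for all }(a,b)\in\mathrm{Gr}(M). \tag{9}$$

The first assertion follows, because $\beta_{k+1}\le d(z_{k+1})$.

For $\theta=0$, we use a global form of the distance-decrease argument of [7]. Let $\ell\ge1$ solve $\ell+1/\ell=1/\mu$, so that $r_0=\ell^2/(1+\ell^2)$. By (8) and (F2), $M^{-1}$ is defined everywhere and is $\ell$-Lipschitz. Given $(a,b)\in\mathrm{Gr}(M)$, the point of the graph with second component $r_0b$ shows that

$$d(a)^2\le\big(\ell^2(1-r_0)^2+r_0^2\big)\|b\|^2=r_0\|b\|^2. \tag{10}$$

Next, compare the nearest point $(a_k,b_k)$ with the point of the graph whose second component is $(1-t)b_k$, for $t>0$. We get

$$\alpha_k^2+\beta_k^2\le(\alpha_k+t\ell\beta_k)^2+(1-t)^2\beta_k^2.$$

Letting $t\downarrow0$ gives $\beta_k\le\ell\alpha_k$, that is, $\beta_k^2\le r_0\,d(z_k)^2$. Apply this at index $k+1$, where $z_{k+1}=a_k$. Together with (10), it gives $\beta_{k+1}\le r_0\beta_k$.

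Finally, let $X=\mathbb C$, let $A$ be a line, and let $T$ be multiplication by $\rho+i\sqrt{L^2-\rho^2}$. Then (8) is an equality. The map $u+\lambda v\mapsto u-\lambda v$ is a rotation multiplied by some $s\in[0,1)$, and $a-b$ is the reflection of $u-\lambda v$ in $A$. So the map $a+b\mapsto a-b$ is symmetric, with eigenvalues $\pm s$. Consequently $M$ is symmetric with two reciprocal eigenvalues, which are $\ell$ and $1/\ell$ by equality in (8). The iteration is $z_{k+1}=(I+M^2)^{-1}z_k$, and this matrix has the eigenvalue $r_0$. ∎

The best scaling factor in these bounds is $\lambda=1/L$, for which

$$r_1=\sqrt{\frac{L}{L+\rho}},\qquad r_0=\frac{1+\sqrt{1-\rho^2/L^2}}{2}\ge1-\frac{\rho^2}{2L^2}.$$

So Algorithm 1 needs the order of $(L/\rho)^2$ iterations per digit in the worst case, however it is scaled. Any fixed $\theta\in(0,1]$ reduces this to $O(L/\rho)$. For every $\lambda$, the ratio $r_1$ for the gap is at most the ratio $\sqrt{1-2\lambda\rho/(1+\lambda L)^2}$ obtained in [13, Thm. 4.2] for the iterates of SPDG.

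These estimates are stable when the graph is replaced by data.

COROLLARY 4.2. *Under the assumptions of Theorem 4.1, run Algorithm 2 with nearest points taken in a closed set $D$ at Hausdorff distance at most $h$ from $\mathrm{Gr}(T)$. Put $r=r_\theta$ if $\theta>0$ and $r=\sqrt{r_0}$ if $\theta=0$. Then*

$$\beta_k\le r^k\beta_0+\frac{4h}{1-r},$$

*and $(u_k,v_k)$ is within $h+(\beta_k+h)/\mu$ of the solution.*

*Proof.* Choose $(\hat a,\hat b)\in\mathrm{Gr}(M)$ within $h$ of $(a_k,b_k)$. Then $\hat a-\theta\hat b$ is within $\sqrt2h$ of $z_{k+1}$. By (9) or (10),

$$\beta_{k+1}\le d(z_{k+1})+h\le r(\beta_k+h)+\sqrt2h+h\le r\beta_k+4h.$$

This gives the first bound. The second follows from (8), applied to $(\hat a,\hat b)$ and the solution. ∎

An error of order $h$ is obtained in [9] for the minimizers of the distance, under a transversality hypothesis. Corollary 4.2 gives that order for the computed iterates, from any starting point.

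## 5. Projections on a sample of the graph of $T$.

The constants in Corollary 4.2 deteriorate with $L/\rho$, and graphs with flat or vertical parts are excluded. We now remove both restrictions by keeping one more vector. Let $D\subset X\times X$ be nonempty and closed, for instance finite.

ALGORITHM 3. *Choose $\varepsilon\ge0$ and $(u_0,v_0)\in D$, and put $s_0=u_0+\lambda v_0$. At iteration $k$, compute $b_k=(u_k)_B+\lambda(v_k)_A$, and stop if $\|b_k\|\le\varepsilon$. Otherwise put $s_{k+1}=s_k-b_k/6$, define $(x,y)$ by*

$$x+\lambda y=s_{k+1},\qquad x-\lambda y=u_k-\lambda v_k,$$

*and let $(u_{k+1},v_{k+1})$ be any point of $D$ nearest to $(x,y)$.*

Updating $s_k$ by the residual of an inexact proximal point is the idea of the hybrid method of Solodov and Svaiter [16]. We show that one nearest-point search per iteration provides enough accuracy.

THEOREM 5.1. *Let $T$ be maximal monotone, let $(x^*,y^*)$ solve* (P), *and put $z^*=x^*+\lambda y^*$ and $R=\|s_0-z^*\|$.*

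(i) *Suppose that every point of $D$ is within $\eta$ of $\mathrm{Gr}(T)$, and that every point of $\mathrm{Gr}(T)$ at distance at most $2R$ from $(x^*,y^*)$ is within $h$ of $D$. If $\varepsilon>0$ and*

$$\varepsilon\ge40(h+2\eta)+5\sqrt{\eta R}, \tag{11}$$

*then Algorithm 3 stops after at most $12R^2/\varepsilon^2$ searches, at a point of $D$ with gap at most $\varepsilon$.*

(ii) *If $D=\mathrm{Gr}(T)$ and $\varepsilon=0$, then the algorithm either stops at a solution or generates a sequence $(u_k,v_k)$ that converges to a solution.*

*Proof.* Besides (2), we use the coordinates $w=u+\lambda v$ and $\nu=u-\lambda v$, which multiply distances by $\sqrt2$. By (F1), the graph has the equation $\nu=Nw$, with $N$ nonexpansive on $X$. In particular, its point with first coordinate $w$ is within $\|w-z^*\|$ of $(x^*,y^*)$ in the norm $\|\cdot\|_\lambda$. Put

$$f_k=w_k-s_k,\qquad G_n^2=\sum_{k<n}\beta_k^2,\qquad F_n^2=\sum_{k\le n}\|f_k\|^2.$$

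We prove by induction that, if $\beta_k>\varepsilon$ for all $k<n$, then

$$\|s_n-z^*\|^2\le R^2-\tfrac1{12}G_n^2,\qquad F_n\le0.53\,G_n. \tag{12}$$

This holds for $n=0$, since $f_0=0$. Assume it up to index $n$, and let $\beta_k>\varepsilon$ for all $k\le n$. For these $k$,

$$\|s_k-z^*\|\le R,\qquad\|f_k\|\le0.53\sqrt{12}\,R\le2R,\qquad\|w_k-z^*\|\le3R.$$

Choose a point of the graph within $\eta$ of $(u_k,v_k)$, with coordinates $(\hat w_k,N\hat w_k)$. It is within $3R+\sqrt2\eta$ of the solution. Its monotonicity with respect to the solution, together with (11), gives

$$\langle a_k-z^*,b_k\rangle\ge-\eta(3R+\sqrt2\eta)-\tfrac12\eta^2\ge-\tfrac18\beta_k^2.$$

Since $s_k=a_k+b_k-f_k$, we obtain

$$\begin{aligned}\|s_{k+1}-z^*\|^2&=\|s_k-z^*\|^2-\tfrac13\langle a_k-z^*,b_k\rangle-\tfrac{11}{36}\beta_k^2+\tfrac13\langle f_k,b_k\rangle\\&\le\|s_k-z^*\|^2-\tfrac{19}{72}\beta_k^2+\tfrac13\|f_k\|\beta_k.\end{aligned} \tag{13}$$

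Sum over $k\le n$ and use $\sum_{k\le n}\|f_k\|\beta_k\le F_nG_{n+1}\le0.53\,G_{n+1}^2$. As $19/72-0.53/3>1/12$, the first inequality of (12) follows at index $n+1$.

For the second, fix $k\le n$ and put $t=\|w_k-s_{k+1}\|$, so that $t\le\|f_k\|+\beta_k/6$. The point to be projected has coordinates $(s_{k+1},\nu_k)$. Let $w'=(w_k+s_{k+1})/2$. Then $\|w'-s_{k+1}\|=t/2$ and

$$\|Nw'-\nu_k\|\le\tfrac t2+\|w_k-\hat w_k\|+\|N\hat w_k-\nu_k\|\le\tfrac t2+2\eta.$$

Also $\|w'-z^*\|\le2R$, so some point of $D$ is within $\sqrt2h$ of $(w',Nw')$ in these coordinates. The nearest point therefore satisfies

$$\|f_{k+1}\|=\|w_{k+1}-s_{k+1}\|\le\frac t{\sqrt2}+2\eta+\sqrt2h.$$

By (11), $2(h+2\eta)\le\beta_k/20$. Thus

$$\sqrt2\,\|f_{k+1}\|\le\|f_k\|+\tfrac{13}{60}\beta_k.$$

Minkowski's inequality and $f_0=0$ give $\sqrt2F_{n+1}\le F_n+\frac{13}{60}G_{n+1}$. Since $0.53+13/60<0.53\sqrt2$, the induction is complete.

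If $n$ searches are made, (12) gives $n\varepsilon^2\le G_n^2\le12R^2$. This proves (i).

For (ii), the same argument applies with $h=\eta=\varepsilon=0$. If the algorithm does not stop, then $\{s_k\}$ is bounded and both $\beta_k$ and $\|f_k\|$ are square summable. Hence $a_k-s_k\to0$, and any cluster point $\bar z$ of $\{s_k\}$ lies in $S$. Inequality (13) holds with $\bar z$ in place of $z^*$, and its last term is summable. So $\|s_k-\bar z\|$ has a limit, which must be zero. Therefore $(a_k,b_k)\to(\bar z,0)$. ∎

For noiseless data ($\eta=0$), the algorithm reaches the gap $40h$, with no dependence on the dimension or on a condition number. The order $h$ cannot be improved. Indeed, take $X=A=\mathbb R$, $\lambda=1$, and $T=I$, and delete from the graph the points at distance less than $h$ from the origin. Every remaining point has gap at least $h/\sqrt2$.

We end with the choice of parameters. For strongly monotone Lipschitz operators, Theorem 4.1 favors $\theta=1$ and $\lambda=1/L$. If (P) may have no solution, any $\theta\in(0,1)$ is covered by Theorem 3.2. For a sample of a degenerate graph, Algorithm 3 should be used. Two questions about Algorithm 2 are not settled here: whether the gap tends to its infimum for $\theta=1$ when the solution set is empty or unbounded, and whether the iterates have a single limit when there are several solutions and the graph is not polyhedral.

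## Appendix.

The following construction completes the proof of Theorem 3.1(ii).

PROPOSITION. *For every $\theta>1$, there is a maximal monotone operator $M$ on the plane, with $0$ as its only zero, for which Algorithm 2 (with $A=X$ and $T=M/\lambda$) has a periodic orbit with unique nearest points and constant gap $1$.*

*Proof.* Identify $X$ with $\mathbb C$. Let $\varphi=2\pi/m$, where $m$ is a large integer. The constants in the $O(\cdot)$ terms below do not depend on $m$. Put

$$c=\frac{1-e^{i\varphi}}{\theta}=\gamma-i\omega,\qquad z_k=\frac{e^{ik\varphi}}{|c|},\qquad b_k=cz_k,\qquad n_k=-ib_k,$$

with indices taken modulo $m$. Then $|b_k|=1$ and $z_{k+1}=z_k-\theta b_k$, so the $z_k$ are the vertices of a regular polygon of side $\theta$. Also

$$\gamma=\frac{\varphi^2}{2\theta}+O(\varphi^4),\qquad\omega=\frac\varphi\theta+O(\varphi^3).$$

We construct $M$ so that $(z_k,b_k)$ is the only point of its graph nearest to $(z_k,0)$.

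*Definition of the operator.* Fix $\delta>0$ with $1+2\delta<\theta^2$. Choose a smooth nondecreasing function $\psi$ such that $\psi(s)\ge s$ everywhere, $\psi(s)=s$ for $s\ge0$, and $\psi(s)=-\delta$ for $s\le-2\delta$. Put

$$\chi(\tau)=\omega^2\,\psi\Big(\frac\tau\omega-\frac{\tau^2}{2\omega^2}\Big).$$

Then $\chi(0)=0$, $\chi'=O(\varphi)$, $\chi''=O(1)$, and

$$\chi(\tau)\ge\omega\tau-\tfrac12\tau^2,\qquad-\delta\omega^2\le\chi(\tau)\le\tfrac12\omega^2. \tag{14}$$

Let $C=2\theta/(\theta-1)$ and $\Gamma=C\varphi\sup|\chi''|$. Let $U_k$ be the open disc of center $z_k$ and radius $C\varphi$, and let $U$ be the open unit disc. These discs are disjoint for large $m$. Define $H(a)=\gamma a$ on $U$ and, for $a=z_k+\sigma b_k+\tau n_k\in U_k$,

$$H(a)=\gamma z_k+\chi(\tau)\,b_k+\big(\Gamma\tau-\sigma\chi'(\tau)\big)n_k.$$

*Monotonicity.* On $U_k$, the symmetric part of the Jacobian of $H$ in the basis $(b_k,n_k)$ is $\operatorname{diag}(0,\Gamma-\sigma\chi''(\tau))$, which is positive semidefinite. So $H$ is monotone on each $U_k$, as it is on $U$.

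On all the discs, $H(a)=\gamma a+O(\varphi^2)$. Hence $\langle H(a)-H(a'),a-a'\rangle\ge0$ whenever $|a-a'|\ge C_1$, for some $C_1$ independent of $m$. For large $m$, this covers the pairs with exactly one point in $U$.

There remain the pairs $a\in U_j$, $a'\in U_k$ with $j\ne k$ and $|a-a'|<C_1$. The vertices $z_j$ and $z_k$ are then separated by a bounded number of sides. Therefore $b_j-b_k$, $\langle n_j,a-a'\rangle$, and $\langle n_k,a-a'\rangle$ are all $O(\varphi)$. The coefficients of $n_j$ and $n_k$ in the definition of $H$ are $O(\varphi^2)$, and $|a-a'|\ge\theta-2C\varphi$. Using (14), we find

$$\begin{aligned}\langle H(a)-H(a'),a-a'\rangle&\ge\gamma|a-a'|^2-\big(\tfrac12+\delta\big)\omega^2|a-a'|-O(\varphi^3)\\&\ge\frac{\varphi^2}{2}\Big(1-\frac{1+2\delta}{\theta^2}\Big)|a-a'|-O(\varphi^3),\end{aligned}$$

which is positive for large $m$.

Thus $H$ is monotone, and so is $a\mapsto H(a)-i\omega a$. Let $M$ be a maximal monotone extension of the latter map. A monotone extension adds no values on an open set where the original map is continuous, so $Ma=H(a)-i\omega a$ on all the discs. In particular, $Mz_k=b_k$, and $Ma=ca$ on $U$. The convex set $M^{-1}(0)$ meets $U$ only at $0$, and so it equals $\{0\}$.

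*Nearest points.* Let $(a,b)\in\mathrm{Gr}(M)$, put $t=|a-z_k|$, and suppose that $t^2+|b|^2\le1$.

Assume first that $t\ge C\varphi$. The nonzero vector $a-z_{k+1}=\theta b_k+(a-z_k)$ makes an angle at most $\arcsin(t/\theta)$ with $b_k$. Its angle with $b_{k+1}$ is therefore at most

$$\varphi+\arcsin(t/\theta)<\arcsin t,$$

where we used $t(1-1/\theta)\ge2\varphi$. The monotonicity inequality $\langle b,a-z_{k+1}\rangle\ge\langle b_{k+1},a-z_{k+1}\rangle$ then gives $|b|>\sqrt{1-t^2}$, a contradiction.

So $a=z_k+\sigma b_k+\tau n_k\in U_k$. By (14),

$$\langle b,b_k\rangle=1-\omega\tau+\chi(\tau)\ge1-\tfrac12\tau^2>0.$$

Hence $t^2+|b|^2\ge1+\sigma^2+\tau^4/4$, which forces $\sigma=\tau=0$. The only nearest point to $(z_k,0)$ is thus $(z_k,b_k)$, and the algorithm runs around the polygon with gap $1$. ∎

## REFERENCES

[1] J. H. Alcantara, J.-S. Chen, and M. K. Tam, *Method of alternating projection for the absolute value equation*, arXiv:2106.03268, 2021.

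[2] J. H. Alcantara and C.-P. Lee, *Global convergence and acceleration of projection methods for feasibility problems involving union convex sets*, arXiv:2202.10052, 2022.

[3] S. Conti, S. Müller, and M. Ortiz, *Data-driven problems in elasticity*, Arch. Ration. Mech. Anal., 229 (2018), pp. 79–123.

[4] G. Cortes, N. C. Sangiorgio, and J. Garcia-Suarez, *Phase-space iterative solvers*, arXiv:2309.14031, 2023.

[5] S. Costa Lima and M. Marques Alves, *On the convergence rate of the scaled proximal decomposition on the graph of a maximal monotone operator (SPDG) algorithm*, arXiv:1711.09959, 2017.

[6] M. N. Dao and M. K. Tam, *A Lyapunov-type approach to convergence of the Douglas–Rachford algorithm for a nonconvex setting*, J. Global Optim., 73 (2019), pp. 83–112.

[7] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Transversality and alternating projections for nonconvex sets*, Found. Comput. Math., 15 (2015), pp. 1637–1651.

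[8] Y. Kanno, *Mixed-integer programming formulation of a data-driven solver in computational elasticity*, Optim. Lett., 13 (2019), pp. 1505–1514.

[9] T. Kirchdoerfer and M. Ortiz, *Data-driven computational mechanics*, Comput. Methods Appl. Mech. Engrg., 304 (2016), pp. 81–101.

[10] P. Ladevèze, *Nonlinear Computational Structural Mechanics*, Springer, New York, 1999.

[11] A. S. Lewis, D. R. Luke, and J. Malick, *Local linear convergence for alternating and averaged nonconvex projections*, Found. Comput. Math., 9 (2009), pp. 485–513.

[12] P. L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 16 (1979), pp. 964–979.

[13] P. Mahey, S. Oualibouch, and Pham Dinh Tao, *Proximal decomposition on the graph of a maximal monotone operator*, SIAM J. Optim., 5 (1995), pp. 454–466.

[14] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud., 14 (1981), pp. 206–214.

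[15] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[16] M. V. Solodov and B. F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal., 7 (1999), pp. 323–345.

[17] J. E. Spingarn, *Partial inverse of a monotone operator*, Appl. Math. Optim., 10 (1983), pp. 247–265.
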